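# THE CONTINUOUS-TIME ADVANTAGE NEED NOT BE A FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advantage updating divides differences of Q values by the time step h, so that they survive in continuous time. This paper asks what the resulting optimal advantages converge to, for deterministic systems with smooth Lipschitz dynamics and smooth, bounded, Lipschitz reinforcement. They always converge weakly to a measure. That measure is a function if the discount rate ρ exceeds the rate L at which trajectories can separate. For every ρ ≤ L, a system is given in which it is nonzero and singular, and all advantages are eventually zero at almost every state. If a cost for acting is added, doing nothing becomes the unique optimal action at almost every state where actions matter, yet always doing nothing is suboptimal from almost every such state. In these systems, control is followed by uncontrolled chaotic motion. Within that family, the behavior holds for an open dense set of rewards whenever ρ is below the Lyapunov exponent. For H = ρ/L < 1 and p ≥ 1, the worst-case pth moment of the advantage is shown to have exact order h^{−(p−1)(1−H)}. Consequences for averaging and clipping of targets are derived for a learner given the exact value function.

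## 1. INTRODUCTION

This paper examines whether the advantage function of Baird (1993) exists in continuous time, and whether it still identifies good actions there. All results concern smooth deterministic systems. Section 2 gives the assumptions and reviews earlier work. Section 3 shows that the limit of the advantages is a measure, and bounds their moments. Section 4 presents a family of problems in which a controller aims a chaotic system and then releases it. The main results are in the next two sections. Section 5 proves that, in this family, the limit can be singular, and the advantages at almost every state can favor a suboptimal policy. Section 6 proves that the power bounds of Section 3 are attained. Section 7 discusses implementation issues. Appendix A lists the notation, and Appendix B proves two lemmas.

## 2. ADVANTAGES IN CONTINUOUS TIME

The state is $x=(t,y)\in\mathbb R\times\mathbb R^d$, where $t$ is a clock. Actions $u$ lie in a compact subset $U$ of a Euclidean space. The dynamics are:

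$$\dot y=f(t,y,u) \tag{1}$$

Reinforcement arrives at rate $r(t,y,u)$. The discount factor is $0<\gamma<1$, and $\rho=-\ln\gamma$ is the *discount rate*. The system is called *smooth* if:

(1) $f$ and $r$ are infinitely differentiable.

(2) $f$ and $r$ are Lipschitz in $y$, uniformly in $t$ and $u$.

(3) $r$ and $f(t,0,u)$ are bounded.

The system has *expansion rate* $L\ge 0$ if there is a constant $K$ such that any two trajectories driven by the same control satisfy:

$$|y_s-y'_s|\le Ke^{L(s-t)}|y_t-y'_t|\qquad (s\ge t) \tag{2}$$

The Lipschitz constant of $f$ always qualifies, but smaller rates often do.

Let $V(x)$ be the supremum of the total discounted reinforcement, or *return*, over piecewise constant controls. Let $V_h(x)$ be the supremum over controls that change only every $h$ units of time. Both are bounded. Both are suprema of continuous functions, so they are measurable. Rounding the switching times of a fixed control to multiples of $h$ changes its return by $o(1)$, so $V_h\to V$ pointwise as $h\to0$.

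Suppose that holding $u$ for one step from $x$ earns discounted reinforcement $R_h(x,u)$ and leads to $x'$. The optimal Q values and advantages are:

$$Q_h(x,u)=R_h(x,u)+\gamma^hV_h(x'),\qquad A_h(x,u)=\frac{Q_h(x,u)-V_h(x)}{h} \tag{3}$$

This is equation (19) of Baird (1993), with $h$ in place of $\Delta t$. Since $V_h=\sup_uQ_h$, no advantage is positive.

A *smooth policy* is an infinitely differentiable map $\pi$ from states to $U$, and $V^\pi$ is its return in continuous time. Constant actions are smooth policies. The words "volume," "null," and "almost every" refer to Lebesgue measure. The letter $C$ denotes positive constants that do not depend on $h$ or $u$.

Baird introduced the division by $h$ because the Q values in a state merge as $h$ decreases, and he calculated the limit of $A_h$ for a linear quadratic regulator. Tallec, Blier, and Ollivier (2019) proved that the scaled advantages of a fixed policy have a pointwise limit that retains information about actions. Jia and Zhou (2023) developed the corresponding theory for diffusions. Wiltzer et al. (2024) showed that Brownian noise can separate return distributions by order $h^{1/2}$ while their means differ by order $h$. In this line of work, the limit of the advantage comes from a Taylor expansion of the value function. The value function must therefore be sufficiently differentiable.

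Smoothness of the system does not ensure this. When $\rho<L$, the classical estimate gives only a Hölder exponent of $\rho/L$ (Bardi and Capuzzo-Dolcetta, 1997, chapter III). Under chaotic dynamics, the return of a fixed policy can be a fractal function of Weierstrass type (Wang, Herbert, and Gao, 2023; Harder and Peitz, 2024). Singular value functions are also known in discrete-time gambling problems (Dubins and Savage, 1965). These results do not determine the behavior of $A_h$. The case $\rho\le L$ is a natural one, since it arises whenever the planning horizon is at least as long as the time scale of an instability.

## 3. THE ADVANTAGE MEASURE

The sign of the advantage can take the place of differentiability. It is a classical device that a Bellman inequality makes derivatives of a value function into measures (Krylov, 1980; Lions, 1983). Theorem 1 applies this device to $A_h$. Its last part is a form of the performance difference identity of Kakade and Langford (2002).

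**Theorem 1.** *For every smooth system and smooth policy $\pi$:*

(1) *For each compact set $B$, $\int_B|A_h(x,u)|\,dx\le C$ for all $u\in U$ and all small $h$.*

(2) *There is a nonpositive, locally finite measure $\mu^\pi$ such that $\int\varphi(x)A_h(x,\pi(x))\,dx\to\int\varphi\,d\mu^\pi$ for every continuous $\varphi$ of compact support.*

(3) *If $\varphi\ge0$ is a smooth density of compact support, and $\varphi_s$ is the density after following $\pi$ for time $s$, then:*

$$\int (V-V^\pi)\,\varphi\,dx=-\int_0^\infty\gamma^s\int\varphi_s\,d\mu^\pi\,ds \tag{4}$$

**Proof:**

Write $F(x)=(1,f(x,\pi(x)))$ and $r^\pi(x)=r(x,\pi(x))$. Let $\varphi$ be smooth with compact support. The one-step map is $x'=x+hF(x)+O(h^2)$, where the error estimate also holds for first derivatives on compact sets. For small $h$, it is a diffeomorphism on a ball containing the support of $\varphi$. It carries $\varphi$ to the density $\varphi-h\operatorname{div}(\varphi F)+O(h^2)$, supported in a fixed compact set. Changing variables in the term $V_h(x')$ of (3), and using only the boundedness of $V_h$, gives:

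$$\int\varphi\,A_h(x,\pi(x))\,dx=\int\big[\varphi\,(r^\pi-\rho V_h)-V_h\operatorname{div}(\varphi F)\big]dx+O(h) \tag{5}$$

The right side is bounded, uniformly over constant policies. Choosing $\varphi\ge0$ with $\varphi\ge1$ on $B$ proves part (1), since $A_h\le0$. The same argument bounds $\int_B|A_h(x,\pi(x))|\,dx$.

By bounded convergence, the right side of (5) tends to the same integral with $V$ in place of $V_h$. The limit is a nonpositive distribution, so it is a measure $\mu^\pi$. The bound just proved extends the convergence to continuous $\varphi$. This proves part (2).

Finally, $\partial_s\varphi_s=-\operatorname{div}(\varphi_sF)$, so the formula for $\mu^\pi$ gives:

$$\frac{d}{ds}\Big[\gamma^s\!\int V\varphi_s\,dx\Big]=\gamma^s\Big[\int\varphi_s\,d\mu^\pi-\int r^\pi\varphi_s\,dx\Big]$$

Integrating over $s\ge 0$ gives (4). □

The measure $\mu^\pi$ will be called the *advantage measure* of $\pi$. By (4), it accounts for everything that $\pi$ loses. The next theorem limits how concentrated the advantages can be. For small $\delta$, define:

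$$\omega(\delta)=\begin{cases}\delta&\rho>L\\ \delta\ln(1/\delta)&\rho=L\\ \delta^{H},\quad H=\rho/L&\rho<L\end{cases} \tag{6}$$

**Theorem 2.** *For every smooth system with expansion rate $L$, and every compact set $B$:*

(1) *$|A_h(x,u)|\le C\omega(h)/h$ on $B\times U$ for small $h$.*

(2) *For each $p\ge1$, $\int_B|A_h(x,u)|^p\,dx\le C\,(\omega(h)/h)^{p-1}$ for small $h$.*

(3) *If $\rho>L$, every advantage measure has a locally bounded density. In that case, a smooth policy with $A_h(x,\pi(x))\to0$ almost everywhere is optimal from almost every state.*

**Proof:**

Consider two states with the same clock, a distance $\delta$ apart. By (2), their returns under a common control differ by at most:

$$C\int_0^\infty e^{-\rho s}\min(1,\delta e^{Ls})\,ds\le C\omega(\delta) \tag{7}$$

Their values $V_h$ satisfy the same bound. Two actions from a state in $B$ lead to states with the same clock that are $O(h)$ apart, so their Q values differ by at most $C\omega(h)$. This proves part (1). Part (2) follows from $\int|A_h|^p\le(\sup|A_h|)^{p-1}\int|A_h|$ and Theorem 1.

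If $\rho>L$, then $A_h$ is locally bounded uniformly in $h$, so its weak limit has a locally bounded density. If also $A_h(x,\pi(x))\to0$ almost everywhere, then $\mu^\pi=0$ by bounded convergence. Equation (4) then gives $V^\pi=V$ almost everywhere. □

Table 1 combines these bounds with the results of Sections 5 and 6.

**Table 1. Advantages of smooth systems as $h\to0$**

| | Largest magnitude | $p$th moment, $p\ge1$ | Limit is always a function | Zero limiting advantage almost everywhere implies optimality |
|---|---|---|---|---|
| $\rho>L$ | $O(1)$ | $O(1)$ | yes | yes |
| $\rho=L$ | $O(\ln(1/h))$ | $O(\ln^{p-1}(1/h))$ | no | no |
| $\rho<L$ | $O(h^{H-1})$, attained | $O(h^{-(p-1)(1-H)})$, attained | no | no |

Bounds hold on compact sets. The last column refers to smooth policies, and to optimality from almost every state.

## 4. A RELEASE PROBLEM

In a task such as throwing a die, the controller first aims and then lets go. The following problem has that form, with a scalar $y$ and $U=[0,1]$. It is specified by a smooth reward $g$ of period 1, a price $\kappa\ge0$, and a smooth map $T$ of the line. The map satisfies $T'>1$ and $T(y+1)=T(y)+m$ for an integer $m\ge2$, so modulo 1 it is an expanding map of the circle. The dynamics and reinforcement are:

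$$\dot y=c(t)u+v(t,y),\qquad r=a(t)g(y)-\kappa\,c(t)u \tag{8}$$

Here $c(t)=e^{1/t}$ for $t<0$, and $c(t)=0$ otherwise. Control therefore fades out smoothly at time zero.

The functions $a$ and $v$ vanish for $t\le0$ and repeat with period 1 afterward. In the first half of each period, reward is collected: $a$ is a smooth bump supported in $(0,1/2)$, with $\int_0^1\gamma^sa(s)\,ds=1$. In the second half, $y$ is moved to $T(y)$. To define this motion, let $\chi$ rise smoothly from 0 to 1 on $[0.6,0.9]$. Put $Y_t(y)=(1-\chi(t))y+\chi(t)T(y)$ and $v(t,Y_t(y))=\partial_tY_t(y)$.

This is a smooth system. If $T(y)=my$, the dynamics are linear in $y$ and $u$, and the expansion rate is $L=\ln m$.

The value of releasing at $y$ is the continuous periodic function:

$$W(y)=\sum_{i=0}^\infty\gamma^ig(T^iy) \tag{9}$$

The distance that can still be traveled at time $t<0$ is $w=w(t)=\int_t^0c(s)\,ds$. Set $w(t)=0$ for $t\ge0$. Let $M(y,w)$ be the maximum of $W$ on the *window* $[y,y+w]$. Every point of the window can be reached with a constant action. Therefore, when $\kappa=0$ and $t<0$:

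$$V_h(x)=V(x)=\gamma^{-t}M(y,w) \tag{10}$$

$$A_h(x,u)=\gamma^{-t}\,\frac{M(y+uk,\;w-k)-M(y,w)}{h} \tag{11}$$

where $k=w(t)-w(t+h)\le h$. For $t\ge0$, all advantages are zero.

The function $W$ will be called *rough* if there is a null set $N$ such that, for every $z\notin N$ and for both choices of sign:

$$\limsup_{\delta\downarrow0}\frac{W(z\pm\delta)-W(z)}{\delta}=+\infty \tag{12}$$

If $W$ is rough, then every maximizer of $W$ on an interval of positive length lies in $N$. This includes maximizers at an endpoint.

A smooth expanding circle map has an ergodic invariant probability measure equivalent to Lebesgue measure (Krzyżewski and Szlenk, 1969). By the ergodic theorem, $\frac1n\ln(T^n)'(y)$ converges for almost every $y$ to a constant $\lambda>0$, the *Lyapunov exponent* of $T$.

**Lemma 1.** *$W$ is rough in each of the following cases:*

(1) *$\rho<\lambda$, and $g$ lies outside a certain proper linear subspace of the smooth periodic functions. This subspace depends on $T$ and $\gamma$ and is closed in the $C^1$ norm, so its complement is open and dense.*

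(2) *$T(y)=my$, $g(y)=-\cos2\pi y$, and $\rho\le\ln m$.*

The proof is in Appendix B. Dichotomies between smoothness and roughness, and the method of magnifying the graph to prove them, are well established for functions of Weierstrass type (Kaplan, Mallet-Paret, and Yorke, 1984; Przytycki and Urbański, 1989; Ren and Shen, 2021). Lemma 1 supplies the one-sided form needed here.

## 5. ADVANTAGES AT ALMOST EVERY STATE

There are two properties that one would want from a continuous-time advantage function. First, it should distinguish among actions whenever the choice of policy matters. Second, a smooth policy that it favors almost everywhere should be optimal. Theorem 3 shows that the first can fail at almost every state. Theorem 4 shows that the second can fail even when the preference is strict.

**Theorem 3.** *Consider a release problem with $\kappa=0$.*

(1) *If $W$ is rough, there is an open set $\Omega$ of states with null complement, such that on each compact subset of $\Omega$, $A_h(x,u)=0$ for all $u$ and all small $h$.*

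(2) *If $W$ is rough, every smooth policy is strictly suboptimal from almost every state with $t<0$. Its advantage measure is nonzero and is carried by a null set.*

(3) *If $\rho>\ln m$, every advantage measure has a density.*

**Proof:**

Let $\Omega$ consist of the states with $t>0$, together with the states with $t<0$ at which both $W(y)$ and $W(y+w)$ are less than $M(y,w)$. This set is open. It contains every state with $t<0$ for which $y\notin N$ and $y+w(t)\notin N$, so its complement is null by Fubini's theorem. On a compact subset of $\Omega\cap\{t<0\}$, for small $h$, no maximizer lies within $h$ of an end of the window. One step removes at most $h$ from either end, so (11) is zero. This proves part (1), and shows that every $\mu^\pi$ vanishes on $\Omega$.

Fix a smooth policy and a time $t<0$. The map from $y$ to the release point is a diffeomorphism, so for almost every $y$ the release point is outside $N$. Such a point is not a maximizer on the window, so $V^\pi<V$. By (4), $\mu^\pi\ne0$. This proves part (2).

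For part (3), the derivative of the $i$th term of (9) has $L^1$ norm $(\gamma m)^i\int_0^1|g'|$ over one period. Since $\gamma m<1$, $W$ is absolutely continuous. Equation (11) gives:

$$|A_h(x,u)|\le\frac1h\int_y^{y+h}|W'|+\frac1h\int_{y+w-h}^{y+w}|W'|$$

The right side converges locally in $L^1$ to $|W'(y)|+|W'(y+w)|$. This locally integrable function therefore dominates $|\mu^\pi|$. □

**Theorem 4.** *Consider a release problem in which $W$ is rough and $\kappa>0$. For almost every state $x$ with $t<0$:*

(1) *There are $\delta>0$ and $h_0>0$, depending on $x$, such that $A_h(x,0)=0$ and $A_h(x,u)\le-\delta u$ for all $u\in[0,1]$ and $h<h_0$.*

(2) *The policy that always chooses $u=0$ is strictly suboptimal from $x$.*

**Proof:**

Assume that $y\notin N$ and $y+w\notin N$, which holds for almost every state. A *plan* is a list of actions $u_0,u_1,\dots$ for the finitely many steps that begin before time zero. Step $i$ has *capacity* $k_i=\int c(s)\,ds\le h$ and *unit price* $\theta_i=k_i^{-1}\int\gamma^sc(s)\,ds$, where the integrals are over that step. The plan travels a distance $\ell=\sum u_ik_i$, and its return is:

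$$\gamma^{-t}\Big[W(y+\ell)-\kappa\sum_i\theta_iu_ik_i\Big] \tag{13}$$

Since $y+w$ is not a maximizer on the window, there are $\eta>0$ and $0\le\ell'<w-\eta$ such that $W(y+\ell)\le W(y+\ell')-\eta$ for all $\ell\in[w-\eta,w]$. Let $h\le\eta/8$, and consider any plan with first action $u$.

First, suppose $\ell\ge w-\eta$. Multiplying every action by $\ell'/\ell$ does not increase the cost. It therefore raises the return by at least $\gamma^{-t}\eta$.

Second, suppose $\ell<w-\eta$. The unused capacity $\sum(1-u_i)k_i$ exceeds $\eta$. The steps that begin before $t+\eta/4$ have total capacity at most $3\eta/8$, so the remaining steps have unused capacity greater than $h$. Transfer the distance $uk_0$ from the first step to those steps. The release point is unchanged. The unit price falls from at least $\gamma^{t+\eta/8}$ to at most $\gamma^{t+\eta/4}$, so the return rises by at least $\kappa uk_0(\gamma^{\eta/8}-\gamma^{\eta/4})$.

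Because $k_0/h\to c(t)>0$, there is a $\delta>0$ such that both improvements are at least $\delta uh$ for small $h$. Hence $A_h(x,u)\le-\delta u$. An optimal plan exists by compactness. Its first action has advantage zero, so that action is $u=0$. This proves part (1).

Never acting earns $\gamma^{-t}W(y)$. A constant action that travels a distance $\ell$ earns at least $\gamma^{-t}[W(y+\ell)-\kappa\gamma^t\ell]$. By (12) at $z=y$, this is larger for some $\ell\in(0,w)$. □

Theorem 4 does not conflict with the optimality of the exact greedy policy at a fixed $h$. That policy does act. However, within any bounded region before release, the states at which it acts have volume tending to zero, and the pointwise limit discards them. The failure also differs from the familiar fact that a Bellman equation can have spurious almost-everywhere solutions. Here the value function is the true one.

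These theorems show that the condition $\rho>L$ in Theorem 2 is exact. Given $0<\rho\le L$, take case (2) of Lemma 1 with $\gamma=m^{-\rho/L}$. A change in the unit of time multiplies both rates by the same factor, and so gives a smooth system with the prescribed $\rho$ and $L$. Both conclusions of Theorem 2, part (3), fail for that system when $\kappa=0$.

## 6. THE SIZE OF ADVANTAGES WITH SMALL TIME STEPS

For $\rho<L$, Theorems 1 and 2 allow an extreme case. The gap $V_h-Q_h$ could be of order $h^H$ on a set of volume $h^{1-H}$, and zero everywhere else. This case occurs for every $H\in(0,1)$.

**Theorem 5.** *Consider the release problem with $T(y)=my$, $g(y)=-\cos2\pi y$, and $\kappa=0$. Suppose $\gamma\le1/4$ and $\gamma m\ge14$, and put $H=\rho/\ln m$. There is a rectangle $B$ such that, for all $u$ and all small $h$:*

(1) *The set of $x\in B$ with $A_h(x,u)\ne0$ has volume at most $Ch^{1-H}$.*

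(2) *The set of $x\in B$ with $|A_h(x,u)|\ge h^{H-1}/C$ has volume at least $h^{1-H}/C$.*

(3) *For each $p>0$, $\int_B|A_h(x,u)|^p\,dx$ lies between two positive multiples of $h^{-(p-1)(1-H)}$.*

For any $H\in(0,1)$, the conditions hold with $\gamma=m^{-H}$ and $m$ large.

The proof uses one more property of $W$. A *cell of level $n$* is an interval $[jm^{-n},(j+1)m^{-n}]$ with $j$ an integer. Its *children* are the $m$ cells of level $n+1$ inside it.

**Lemma 2.** *Under the conditions of Theorem 5, let $I$ be a cell of level $n\ge0$. The set of $z\in I$ with $W(z)\ge\max_IW-3\gamma^n/m^2$ meets at most three children of $I$.*

This is proved in Appendix B. The first step below follows an averaging idea of Molchan (1999), who obtained the exponent $1-H$ for the maximum of fractional Brownian motion.

**Proof of Theorem 5:**

First, the mean is bounded below. Put $\Gamma(w)=\int_0^1M(y,w)\,dy$. This function is continuous and nondecreasing, and $\Gamma(0)<\Gamma(1)$ because $W$ is not constant. Choose $t_0<t_1<0$ with $w(t_0)=1$ and $\Gamma(w(t_1))<\Gamma(1)$. Let $B=[t_0,t_1]\times[0,1]$. By periodicity, the shift $uk$ in (11) disappears on integration over $y$. Therefore:

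$$\int_B|A_h(x,u)|\,dx\ge\gamma^{-t_0}\int_{t_0}^{t_1}\frac{\Gamma(w(t))-\Gamma(w(t+h))}{h}\,dt \tag{14}$$

The right side tends to $\gamma^{-t_0}[\Gamma(1)-\Gamma(w(t_1))]>0$. So the left side is at least a constant $\sigma>0$, for all $u$ and small $h$.

Second, the states with nonzero advantage are located. Fix $\ell=m^{-n_0}\le w(t_1)/2$, and let $h\le\ell$. Define the periodic set of *records*:

$$Z=\{z: W(z)\ge W(z')\text{ for all }z'\in[z-\ell,z]\}$$

If $x\in B$ and $A_h(x,u)\ne0$, then some maximizer $z$ on the window lies within $h$ of an end. If it is the right end, then $z\in Z$. If it is the left end, then $-z\in Z$, since $W$ is even. Thus either $y+w(t)$ or $-y$ is within $h$ of $Z$. For part (1), it suffices to show that the $h$-neighborhood of $Z$ has length $O(h^{1-H})$ per period.

Third, the records are counted. Fix a cell $J=[q,q+\ell]$ of level $n_0$, and let $\overline W(z)=\max_{[q,z]}W$. Every point of $Z\cap J$ satisfies $W=\overline W$. Call a cell inside $J$ *active* if it contains a point with $W=\overline W$. Let $\nu_n$ be the number of active cells of level $n$. Each active cell of level $n+1$ is a child of an active cell.

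The *gain* of a cell is the increase of $\overline W$ across it. At each level, the gains sum to at most $\max W-\min W$. So at most $C\gamma^{-n}$ cells of level $n$ have gain above $3\gamma^n/m^2$. Each of these has at most $m$ active children.

Let $I$ be any other cell of level $n$ in $J$, and let $z\in I$ satisfy $W(z)=\overline W(z)$. Then $W(z)$ is at least the value of $\overline W$ at the left end of $I$. Also, $\max_IW$ is at most the value of $\overline W$ at the right end. Hence $W(z)\ge\max_IW-3\gamma^n/m^2$. By Lemma 2, $I$ has at most three active children. Therefore:

$$\nu_{n+1}\le3\nu_n+C\gamma^{-n} \tag{15}$$

Since $3\gamma<1$, it follows that $\nu_n\le C\gamma^{-n}=Cm^{nH}$. Choose $n$ with $m^{-n-1}<h\le m^{-n}$. The $h$-neighborhood of $Z\cap J$ has length at most $3m^{-n}\nu_n\le Ch^{1-H}$. Summing over the $m^{n_0}$ choices of $J$ in one period proves part (1).

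Finally, by part (1), there is an $\varepsilon>0$ such that the states with $|A_h|<\varepsilon h^{H-1}$ contribute at most $\sigma/2$ to the left side of (14). The other states contribute at least $\sigma/2$. By Theorem 2, $|A_h|\le Ch^{H-1}$, so those states have volume at least $h^{1-H}/C$. This proves part (2), which gives the lower bound in part (3). Part (1) and $|A_h|\le Ch^{H-1}$ give the upper bound. □

In this problem, division by $h$ gives the right scale for the average advantage, but most individual advantages are exactly zero. No other scale factor would change that. For a state drawn uniformly from $B$, every rescaling of $Q_h-V_h$ converges to zero in probability.

## 7. IMPLEMENTATION ISSUES

Suppose that a learner is given the exact value function $V_h$, and that its stored advantages are normalized to have maximum zero. The target in the learning update of Baird (1993) is then $A_h(x,u)$. The statements below concern this ideal case. They are not convergence results for a learner that must also approximate the value function.

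The first issue is the number of samples. A least-squares fit with fixed bounded features requires averages of $\varphi(x)A_h(x,u)$, where $\varphi$ is a feature. Suppose that $n$ states are drawn independently from a bounded density on a compact set, and that $\rho<L$. By Theorem 2 with $p=2$, the sample average has mean squared error at most:

$$\frac{C}{n\,h^{1-H}} \tag{16}$$

Conversely, take the problem of Theorem 5, with uniform sampling on $B$ and $\varphi=1$. The expected target is bounded away from zero, by (14). Yet all $n$ targets are zero with probability at least $1-Cnh^{1-H}$. So sample averaging needs on the order of $h^{-(1-H)}$ samples in the worst case to reach a fixed small error, and that order always suffices. This growth occurs with no noise in either the dynamics or the reinforcement. It contrasts with Baird's regulator experiments, in which the learning time did not grow as the time step decreased.

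The second issue is clipping, which is a tempting response to rare, very large targets. Take the problem of Theorem 4. Divide a bounded region with $t<0$ into finitely many parts of positive volume. Fix a finite set of actions containing 0, and a clipping level $b>0$. For each part and action, store the exact average of $\max(A_h,-b)$.

Along any sequence $h\to0$, the entry for $u=0$ tends to zero, by bounded convergence. Every other entry has a negative upper limit, by Fatou's lemma. So for all small $h$, the stored table chooses $u=0$ throughout the region. This holds however fine the partition and however large $b$ may be. Clipping at a fixed level removes all of the loss that equation (4) assigns to waiting.

The third issue is whether control must be lost completely. Add to the dynamics of Theorem 5 a term of magnitude at most $\varepsilon$ that keeps the system smooth. The term may depend on the action at all times. Since the original system is linear, trajectories under a common control change by at most $C\varepsilon e^{Ls}$ after time $s$. By (7), every return changes by $O(\varepsilon^H)$, so every advantage changes by $O(\varepsilon^H/h)$. Part (2) of Theorem 5, and the lower bounds on the moments, therefore persist for all small $h$ above a constant multiple of $\varepsilon$.

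## 8. CONCLUSION

For smooth deterministic systems, the continuous-time advantage always exists as a measure, and it accounts for the loss of every smooth policy. It is guaranteed to be a function exactly when the discount rate exceeds the expansion rate. Otherwise it can be singular, and the advantages at almost every state can favor a suboptimal policy. When $\rho<L$, the worst-case growth of each moment of order $p\ge1$ is determined by the ratio $\rho/L$.

Two questions are left open. For release problems with nonlinear $T$, the range $\lambda\le\rho\le\ln m$ is not classified. Also, the singular examples all contain a phase with no control. It is not shown whether exact singularity can survive every small perturbation that restores some control.

## APPENDIX A: NOTATION

| Symbol | Meaning |
|---|---|
| $x=(t,y)$, $u$, $h$ | State, action, and duration of a time step |
| $\gamma$, $\rho$ | Discount factor, and discount rate $-\ln\gamma$ |
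| $L$, $H$ | Expansion rate, and the ratio $\rho/L$ |
| $V_h$, $Q_h$, $A_h$ | Optimal value, Q value, and advantage for time step $h$ |
| $V$, $V^\pi$, $\mu^\pi$ | Continuous-time optimal value, return of $\pi$, and advantage measure of $\pi$ |
| $T$, $m$, $\lambda$ | Expanding map, its degree, and its Lyapunov exponent |
| $g$, $\kappa$ | Reward after release, and price of acting |
| $W$ | Value at release |
| $w$, $M$ | Length of the window, and maximum of $W$ on it |

## APPENDIX B: TWO PROPERTIES OF THE RELEASE VALUE

Both proofs magnify the graph of $W$. Separating the first $n$ terms of (9) gives:

$$\gamma^{-n}W(T^{-n}z)=W(z)+S_n(z),\qquad S_n(z)=\sum_{i=1}^n\gamma^{-i}g(T^{-i}z) \tag{17}$$

Here $T^{-1}$ is the inverse of $T$ on the line.

**Proof of Lemma 1:**

*A point to magnify.* Suppose that $W$ is not rough. Then (12) fails for one of the signs on a set of positive measure. Take the minus sign, since this step is symmetric. At each such $z$, there are a positive integer $K$ and a rational $q<z$ such that $G(z')=W(z')+Kz'$ attains its maximum over $[q,z]$ at $z$. There are countably many pairs $(K,q)$. So for one of them, the following set has positive measure:

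$$E=\{z>q:G(z)=\max\nolimits_{[q,z]}G\}$$

The running maximum of $G$ is monotone, so it is differentiable almost everywhere. Hence almost every $y\in E$ is a density point of $E$ for which there is a number $\beta$ with:

$$W(y')=W(y)+\beta(y'-y)+o(|y'-y|)\qquad(y'\to y,\ y'\in E) \tag{18}$$

Fix such a $y$. Let $J_n=[j_n,j_n+2]$, with $j_n$ an integer, contain $T^ny$. Put $I_n=T^{-n}J_n$. For $i\le n$, the interval $T^iI_n$ has length at most $2(\min T')^{-(n-i)}$, and $\ln T'$ is Lipschitz. So there is a constant $D$, depending only on $T$, such that $(T^i)'$ varies by a factor of at most $D$ on $I_n$ for all $i\le n$.

Put $E_n=T^n(E\cap I_n)$. Since $y$ is a density point, the distortion bound shows that the length of $J_n\setminus E_n$ tends to zero.

*Case (1).* The point $y$ can be chosen so that $\frac1n\ln(T^n)'(y)\to\lambda$. Put $b_n=\gamma^n(T^n)'(y)$ and $\varepsilon=(\lambda-\rho)/2$. The sequence $b_ne^{-\varepsilon n}$ tends to infinity, so it reaches a new maximum for infinitely many $n$. For these $n$, $b_i\le b_ne^{-\varepsilon(n-i)}$ for all $i\le n$. Differentiating $S_n$ then gives, on $J_n$:

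$$|S_n'|\le D^2\|g'\|_\infty\sum_{i<n}\frac{b_i}{b_n}\le\Lambda\|g'\|_\infty,\qquad\Lambda=\frac{D^2}{e^\varepsilon-1}$$

Also, $\gamma^{-n}|I_n|\le2D/b_n\to0$. By (18), the left side of (17) varies by $o(1)$ over $E_n$. Therefore, uniformly for $z,z'\in E_n$:

$$|W(z)-W(z')|\le\Lambda\|g'\|_\infty|z-z'|+o(1) \tag{19}$$

Translate $J_n$ to $[0,2]$, using periodicity. The sets $E_n$ become dense there, and $W$ is continuous. So $W$ is Lipschitz with constant $\Lambda\|g'\|_\infty$.

A Lipschitz function is not rough. The exceptional rewards are therefore exactly those for which $W$ is Lipschitz, and they form a linear subspace. The constant $\Lambda$ does not depend on $g$, so this subspace is closed in the $C^1$ norm.

It remains to show that the subspace is proper. Take any $y$ with $b_n\to\infty$, and take $n$ so large that $b_n>D$ and $|I_n|<1$. The function $T^nz-z$ increases by more than 1 across $I_n$. So $T^ny_0=y_0+j$ for some $y_0\in I_n$ and some integer $j$, and $\gamma^n(T^n)'(y_0)>1$.

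Choose a smooth periodic $g\ge0$ that vanishes on the finite orbit of $y_0$ modulo 1 and is positive at some $z_0$. The map $\psi(z)=T^{-n}(z+j)$ is a contraction with fixed point $y_0$. Then $W(y_0)=0$ and $W(\psi^iz_0)\ge\gamma^{ni}g(z_0)$, while:

$$|\psi^iz_0-y_0|^{1/i}\to\frac1{(T^n)'(y_0)}<\gamma^n$$

So this $W$ is not Lipschitz.

*Case (2).* The Fourier coefficient of $W$ at frequency $m^i$ is $-\gamma^i/2$. This is not $o(m^{-i})$, since $\gamma m\ge1$. By the Riemann-Lebesgue lemma, $W$ is not Lipschitz. If $\gamma m>1$, then $\rho<\lambda=\ln m$, and the argument for case (1) shows that $W$ is rough.

Suppose that $\gamma m=1$ and that $W$ is not rough. By (18), the left side of (17) is within $o(1)$ of an affine function on $E_n$. Also, $|S_n''|\le4\pi^2\sum_{i\ge1}m^{-i}\le4\pi^2$. Hence $W=P_n+o(1)$ on $E_n$, for functions with $|P_n''|\le4\pi^2$. For large $n$, the set $E_n$ contains two points at least 1 apart, and $W$ is bounded. So $P_n'$ is bounded on $J_n$, uniformly in $n$. This gives (19) with a different constant, which makes $W$ Lipschitz. That is a contradiction. □

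**Proof of Lemma 2:**

The conditions imply $m\ge56$. Write the points of $I$ as $(j+s)m^{-n}$, with $s\in[0,1]$. By (17) and (9):

$$\gamma^{-n}W\big((j+s)m^{-n}\big)=G(s)+\gamma W(ms),\qquad G(s)=-\cos2\pi s+S_n(j+s) \tag{20}$$

Here $|S_n'|\le2\pi/(\gamma m-1)<1/2$ and $|S_n''|\le4\pi^2/(\gamma m^2-1)<1$. In particular, $|G''|<41$.

Put $\xi=s-1/2$. Then $-\cos2\pi s=\cos2\pi\xi\le1-8\xi^2$, so $G(s)-G(1/2)\le-8\xi^2+|\xi|/2$. A maximizer $s^*$ of $G$ on $[0,1]$ is therefore within $1/16$ of $1/2$, and $G'(s^*)=0$.

For $|\xi|\le1/6$, $G''\le-2\pi^2+1<-18$. For $|\xi|>1/6$, $\cos2\pi\xi<1/2$, so $G(s)\le G(1/2)-1/4$. Hence:

$$G(s)\le G(s^*)-\min\{9(s-s^*)^2,\ 1/4\}\qquad(0\le s\le1) \tag{21}$$

Now suppose that (20) at $s$ is within $3/m^2$ of its maximum. Choose $s'$ that differs from $s$ by a multiple of $1/m$ and satisfies $|s'-s^*|\le1/(2m)$. Then $s'\in[0,1]$ and $W(ms')=W(ms)$, so:

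$$G(s)\ge G(s')-\frac3{m^2}\ge G(s^*)-\frac{41}{8m^2}-\frac3{m^2}>G(s^*)-\frac9{m^2}$$

By (21), $|s-s^*|<1/m$. An open interval of length $2/m$ meets at most three of the intervals $[i/m,(i+1)/m]$. □
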